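\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\la{\lambda}
\def\La{\Lambda}
\def\ep{\varepsilon}
\def\cF{{\mathcal F}}
\def\cL{{\mathcal L}}
\def\detp{{\det}_+}
\def\tr{{\rm tr}\,}

\begin{document}

\title{On prescribing the intensity of local maxima of smooth Gaussian fields with trends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which smooth positive functions occur as the intensity of local maxima (peaks) of a given Gaussian noise plus a smooth deterministic trend. The noise is any smooth unit-variance field, nondegenerate up to second derivatives, on a connected manifold of any dimension. (i) On a compact manifold, every smooth positive probability density is the normalized intensity of all peaks for a trend that is unique up to an additive constant. If only peaks above a fixed level are counted, the attainable intensities are exactly the strictly smaller positive multiples of the unthresholded ones. (ii) On a noncompact manifold, such as a connected open subset of $\R^N$, a smooth positive function is a peak intensity as soon as it is bounded above by some peak intensity. (iii) For stationary noise on $\R^N$ and no threshold, every smooth positive function with integral at most $1$ is a peak intensity, and the constant $1$ is sharp. In the same setting, every smooth positive function vanishing at infinity has a largest attainable multiple, whose trend is unique up to a constant. The proofs treat the Kac-Rice formula as a fully nonlinear elliptic equation for the trend. They rest on a local bound for the Hessian of the trend in terms of the intensity and the noise alone.
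\end{abstract}

\section{Introduction}

The local maxima of a signal observed in smooth noise are the basic data of peak detection \cite{CS17}, of inference after selection \cite{GrT}, and of coordinate-based meta-analysis in neuroimaging \cite{SMJN}. Their mean number is given by the Kac-Rice formula \cite{AT07,AW09}, and much work has gone into evaluating it. Isotropic fields are treated in \cite{CS18} and, with a trend, in \cite{ZCS}. Cheng \cite{C23} treated nonstationary processes and a class of stationary planar fields with trends, and Cheng, Yu and Cao \cite{CYC} have since covered general Gaussian fields on surfaces. These works start from the trend and compute the intensity of the peaks. Statistical models for reported peaks, in contrast, often start from an intensity function \cite{SMJN}, and critical points of Gaussian fields have been proposed as point process models in their own right \cite{CCW}. One would therefore like to know which intensities a signal-plus-noise model can produce. We answer this question for smooth positive intensities, in every dimension and without stationarity. We are not aware of an earlier answer.

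Let $T$ be a connected smooth $N$-dimensional manifold without boundary, for instance a sphere or a connected open subset of $\R^N$. Let $X=Z+m$, where the noise $Z$ is a fixed smooth, centered, unit-variance Gaussian field satisfying the nondegeneracy condition of Section \ref{sec:not}, and the \emph{trend} $m$ belongs to $C^\infty(T)$. For a threshold $u\in[-\infty,\infty)$ and a Borel set $U\subset T$, put
\[
M_u(X,U)=\#\{t\in U:\ X(t)\ge u,\ \nabla X(t)=0,\ \nabla^2X(t)\prec0\}.
\]
The \emph{peak intensity} $\la_u[m]$ is the density of the measure $U\mapsto\E[M_u(X,U)]$, and we write $\la[m]=\la_{-\infty}[m]$. It is a smooth positive function. Given a smooth positive $f$, we ask whether $\la_u[m]=f$ has a solution. The answer involves the number
\begin{equation}\label{eq:cstar}
c^*(f)=\sup_{m}\ \inf_{t\in T}\frac{\la[m](t)}{f(t)} .
\end{equation}

For compact $T$, Theorem \ref{thm:closed} shows that the shape of the intensity is arbitrary and only its total mass is constrained. With no threshold, $cf$ is a peak intensity if and only if $c=c^*(f)$. With any finite threshold, it is one if and only if $0<c<c^*(f)$. In particular, a deterministic offset can spread the peaks of any such noise uniformly over $T$. Theorem \ref{thm:dirichlet} solves the problem on a compact domain with smooth boundary when the boundary values of the trend are prescribed.

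For noncompact $T$, Theorem \ref{thm:open} shows that $f$ is a peak intensity whenever it is bounded above by some peak intensity. With no threshold, this is equivalent to $c^*(f)\ge1$, and also to a family of linear inequalities for $\log f$. The remaining results also concern the case of no threshold. Under a smallness condition on $f$ at infinity, the trend for the largest multiple $c^*(f)f$ is unique up to a constant, although no boundary or growth condition is imposed on it (Theorem \ref{thm:critical}). For stationary noise on $\R^N$, Theorem \ref{thm:stationary} shows that $\int f\le1$ is sufficient for existence and that this bound cannot be raised. It also computes $c^*(f)$ for all normal densities.

Our starting point is a feature of the formulas in \cite{C23}: the intensity is a Gaussian factor in $\nabla m$ times an increasing function of $-\nabla^2m$. Hence $\la_u[m]=f$ is an elliptic equation, similar to that of the Minkowski problem \cite{CY76}. Uniqueness on compact sets is then just the maximum principle, and the substance lies in existence. The solutions need not be concave, the ellipticity is not uniform, and the operator depends on $t$ through the whole covariance of the Hessian. Two facts overcome this. First, the Brascamp-Lieb inequality \cite{BL76} exactly cancels the third derivatives of $m$ that nonstationarity brings into the twice differentiated equation. Second, the remaining errors are controlled by the second moment of the noise at a peak, which the equation forces to be logarithmic in $|\nabla^2m|$. The outcome is the local estimate of Theorem \ref{thm:local}.

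Several ideas come from the theory of Monge-Amp\`ere and Hamilton-Jacobi equations. The use of the Gaussian factor to bound second derivatives is from Caffarelli's contraction theorem \cite{Ca00}. The boundary estimate follows the plan of Caffarelli, Nirenberg and Spruck \cite{CNS}, with a subsolution as barrier as in Guan \cite{Gu98}. Critical constants at which the solution becomes unique are known for curvature equations \cite{Gi78,Ur84}, and related results hold in ergodic control \cite{LL89,BM16}.

In what follows, smooth means $C^\infty$. We write $\phi$ for the standard normal density on $\R^N$, $\Phi$ for the standard normal cdf, and $x^+=\max(x,0)$. For a symmetric matrix $Y$, we let $\detp Y=\det Y$ if $Y\succ0$ and $\detp Y=0$ otherwise. Matrices carry the trace inner product, repeated indices are summed, and $C$ is a positive constant that may change from line to line.

\section{The Peak Intensity Equation}

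\subsection{Notations and assumptions}\label{sec:not}

We assume throughout that $Z$ has smooth paths almost surely and that, in local coordinates, the vector $(\partial_iZ(t),\,\partial_j\partial_kZ(t))_{i,\,j\le k}$ is nondegenerate for each $t\in T$. When $u$ is finite, we assume that it stays nondegenerate after $Z(t)$ is appended.

Give $T$ the metric $g=\E[dZ\otimes dZ]$ induced by the noise \cite[Chapter 12]{AT07}. Gradients, Hessians and densities refer to $g$. Another smooth reference measure would multiply $\la_u[m]$ and $f$ by the same smooth positive function, and so would not change the problem. Subscripts on functions denote covariant derivatives in an orthonormal frame, taken from left to right. A \emph{domain} is a compact connected $N$-dimensional submanifold $D\subset T$ with smooth, possibly empty, boundary.

The vector $\nabla Z(t)$ is standard normal, and it is independent of $Z(t)$ because the variance is constant. It is also independent of $\nabla^2Z(t)$. Indeed, $\E[Z_{ij}Z_k]$ is symmetric in $i,j$ and, as $\nabla g=0$, antisymmetric in $j,k$, so it vanishes.

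Let $V$ be the Euclidean space of pairs $a=(a_0,A)$, where $a_0\in\R$ and $A$ is a symmetric $N\times N$ matrix. In an orthonormal frame at $t$, let $W_t=(Z(t),-\nabla^2Z(t))\in V$. If $u=-\infty$, the first coordinate plays no role, and we replace it by an independent standard normal variable. Thus $W_t$ is always nondegenerate. Denote its density by $p_t$ and its inverse covariance by $P=P_t$. Define
\[
\omega(y_0,Y)={\bf 1}_{\{y_0\ge u\}}\detp Y,\qquad J(t,a)=\E[\omega(a+W_t)],\qquad F=\log J-\tfrac N2\log(2\pi).
\]
These definitions are invariant under a change of orthonormal frame. The Kac-Rice formula \cite[Theorems 6.2 and 6.4, Proposition 6.5]{AW09} and the independence above give
\begin{equation}\label{eq:KR}
\cF[m]:=\log\la_u[m]=F\big(t,m,-\nabla^2m\big)-\tfrac12|\nabla m|^2 .
\end{equation}
When $N=1$, the parameter $b_t$ of \cite{C23} is the covariant second derivative $-\nabla^2m$ divided by the standard deviation of $\nabla^2Z$.

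We will also use the probability measure $\mu=\mu_{t,a}$ on $V$ and the number $Q=Q(t,a)$ given by
\[
\mu(dw)=\frac{\omega(a+w)\,p_t(w)}{J(t,a)}\,dw,\qquad Q=1+\E_\mu|w|^2 .
\]
For $a=(m,-\nabla^2m)$, the measure $\mu$ is the Palm distribution of $W_t$ at a peak. Let $F_a=(F_0,F_A)$ be the gradient of $F$ in $a$, with $F_A=(F^{ij})$, and let $\La$ be the largest eigenvalue of $A$.

\subsection{Properties of the determinant weight}

The next lemma contains the probabilistic input for our estimates.

\begin{lemma}\label{lem:F}
The function $F$ is smooth, and concave in $a$. Moreover $F_A\succ0$, while $F_0>0$ if $u$ is finite and $F_0=0$ otherwise. The following bounds hold uniformly for $t$ in a compact set and $a\in V$.

{\rm (i)} We have $A\succeq-\sqrt Q\,I$, $\ a_0\ge u-\sqrt Q$, and $\ F+Q/C\le N\log(1+\La^+)+C$.

{\rm (ii)} We have $|F_a|\le C\sqrt Q$, and $|\langle F_A,BA+AB^T\rangle|\le C|B|Q$ for every $N\times N$ matrix $B$.

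{\rm (iii)} Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=t$, carrying a parallel orthonormal frame, and let $a(s)$ be a smooth curve in $V$ with $a(0)=a$. Then, at $s=0$,
\[
\Big|\frac{d}{ds}F(\gamma(s),a(s))-\langle F_a,\dot a\rangle\Big|\le CQ,\qquad
\frac{d^2}{ds^2}F(\gamma(s),a(s))\le\langle F_a,\ddot a\rangle+CQ ,
\]
where $C$ does not depend on the curve $a(s)$.

{\rm (iv)} For each $R>0$ there is $C_R$ such that $s\le C_RJ(t,a)$ whenever $a_0\ge-R$ and $A\succeq s\,ee^T-RI$ for some unit vector $e$.
\end{lemma}

\begin{proof}
The formula $J(t,a)=\int\omega(y)p_t(y-a)\,dy$ shows that $J$ is smooth and positive. The function $\detp$ is locally Lipschitz, and its gradient is $(\det Y)Y^{-1}{\bf 1}_{\{Y\succ0\}}$ almost everywhere. Hence $F_A\succ0$. For finite $u$ we have $\partial J/\partial a_0=\int\detp(Y)\,p_t(u-a_0,Y-A)\,dY>0$. Concavity is obtained with (iii) below.

(i) For $\mu$-almost every $w$ we have $A\succeq-|w|I$ and $a_0\ge u-|w|$, which gives the first two bounds. Since $\omega(a+w)\le(\La^++|w|)^N$, Jensen's inequality gives, for a small fixed $\ep>0$,
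\[
e^{\ep(Q-1)}\le\E_\mu e^{\ep|w|^2}\le J^{-1}\,\E\big[(\La^++|W_t|)^Ne^{\ep|W_t|^2}\big]\le CJ^{-1}(1+\La^+)^N .
\]
Taking logarithms gives the third bound.

(ii) The first bound follows from $F_a=\E_\mu[Pw]$. For the second, let $G(y_0,Y)=(0,BY+YB^T)$. The map $e^{sG}$ sends $(y_0,Y)$ to $(y_0,e^{sB}Ye^{sB^T})$. It multiplies $\omega$ by $e^{2s\,\tr B}$ and has Jacobian $e^{(N+1)s\,\tr B}$. Therefore
\[
J(t,e^{sG}a)=e^{(N+3)s\,\tr B}\int\omega(a+w)\,p_t(e^{sG}w)\,dw .
\]
Differentiating at $s=0$ gives $\langle F_a,Ga\rangle=(N+3)\tr B-\E_\mu\langle Pw,Gw\rangle$, as required.

(iii) Write $p_{\gamma(s)}(y-a(s))=e^{-U}$, where $U=\frac12\langle Pw,w\rangle+\kappa(s)$ and $w=y-a(s)$. The quantities $P$, $P^{-1}$, $\dot P$, $\ddot P$, $\dot\kappa$ and $\ddot\kappa$ are bounded by compactness. With $y$ fixed,
\begin{align*}
\dot U&=-\langle Pw,\dot a\rangle+\tfrac12\langle\dot Pw,w\rangle+\dot\kappa,\\
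\ddot U&=\langle P\dot a,\dot a\rangle-2\langle\dot Pw,\dot a\rangle-\langle Pw,\ddot a\rangle+\tfrac12\langle\ddot Pw,w\rangle+\ddot\kappa .
\end{align*}
The first derivative of $F$ along the curve is $-\E_\mu\dot U$, which gives the first bound. The second derivative is ${\rm Var}_\mu(\dot U)-\E_\mu\ddot U$. Since $\omega$ is log-concave, the Brascamp-Lieb inequality gives
\[
{\rm Var}_\mu(q)\le\E_\mu\langle P^{-1}\nabla q,\nabla q\rangle
\]
for every polynomial $q$ on $V$; one applies \cite[Theorem 4.1]{BL76} to Gaussian mollifications of $\omega$ and passes to the limit. As $\nabla_w\dot U=-P\dot a+\dot Pw$, we obtain
\[
{\rm Var}_\mu(\dot U)\le\E_\mu\big[\langle P\dot a,\dot a\rangle-2\langle\dot Pw,\dot a\rangle+\langle P^{-1}\dot Pw,\dot Pw\rangle\big].
\]
Both terms containing $\dot a$ cancel against $\E_\mu\ddot U$, and what remains is at most $\langle F_a,\ddot a\rangle+CQ$. The same computation with $t$ fixed and $a(s)$ affine shows that $F$ is concave in $a$.

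(iv) We may take $s\ge0$. With probability bounded away from zero, the first component of $W_t$ is at least $u+R$ and the second is $\succeq(R+1)I$. On this event $\omega(a+W_t)\ge\det(I+s\,ee^T)\ge s$.
\end{proof}

The linearization of $\cF$ at $m$ is the elliptic operator
\[
\cL_mh=-F^{ij}h_{ij}-\langle\nabla m,\nabla h\rangle+F_0h ,
\]
with coefficients evaluated at $a=(m,-\nabla^2m)$. By Lemma \ref{lem:F}, the operator $\cF$ is concave in $m$, and more precisely
\begin{equation}\label{eq:concave}
\cF[m+h]\le\cF[m]+\cL_mh-\tfrac12|\nabla h|^2 .
\end{equation}

\begin{lemma}\label{lem:comp}
{\rm (i)} If $m-v$ has a local maximum at $t$, then $\la[m](t)\ge\la[v](t)$.

{\rm (ii)} Suppose that $\cF[m]\le\cF[v]$ on a domain $D$ and $m\le v$ on $\partial D$. If $\partial D\neq\emptyset$ or $u$ is finite, then $m\le v$ on $D$. Otherwise $m-v$ is constant.
\end{lemma}

\begin{proof}
In (i), the gradients agree at $t$ and $-\nabla^2m\succeq-\nabla^2v$ there. In (ii), $h=m-v$ satisfies $Lh\le0$ for the elliptic operator $L=\int_0^1\cL_{v+sh}\,ds$. Its zeroth-order coefficient is positive if $u$ is finite and vanishes otherwise. The claim follows from the strong maximum principle \cite[Theorem 3.5]{GT}.
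\end{proof}

\subsection{A local estimate for the trend}

Let $m$ be a smooth solution of $\cF[m]=\psi$ on a domain $D$. From now on $A=-\nabla^2m$, so that $\La$ and $Q$ are functions of $t$. Since $F=\psi+\frac12|\nabla m|^2$, Lemma \ref{lem:F}(i) gives the pointwise bound
\begin{equation}\label{eq:log}
Q+|\nabla m|^2\le C\log(3+\La^+).
\end{equation}
The following theorem bounds $\La$ without any information about $m$ on $\partial D$.

\begin{theorem}\label{thm:local}
Let $m$ be a smooth solution of $\cF[m]=\psi$ on a domain $D$. The following bounds hold with constants depending only on the noise, $u$, $D$, an upper bound for $\|\psi\|_{C^2(D)}$, and $\eta$ or $K$.

{\rm (i)} Let $\eta:D\to[0,1]$ be smooth. If $\eta^4\La$ has a positive local maximum at an interior point, then $\eta^4\La\le C$ at that point.

{\rm (ii)} On a compact subset $K$ of the interior of $D$, we have $|\nabla m|+|\nabla^2m|+(u-m)^+\le C$.
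\end{theorem}

\begin{proof}
(i) Let $t_0$ be the point in question. We may assume that $\La(t_0)\ge1$. Choose the frame at $t_0$ so that its first vector is an eigenvector of $A$ with eigenvalue $\La$, and extend it by parallel transport along the geodesics from $t_0$. Near $t_0$,
\[
-m_{11}(t)\le\La(t)\le\La(t_0)\,\eta(t_0)^4\,\eta(t)^{-4},
\]
with equality at $t_0$. Comparing first and second derivatives along these geodesics, we obtain at $t_0$
\begin{equation}\label{eq:max}
|m_{11k}|\le C\La\eta^{-1},\qquad -m_{11ij}x_ix_j\le C\La\eta^{-2}|x|^2\quad\text{for all }x\in\R^N .
\end{equation}
Differentiate $\psi+\frac12|\nabla m|^2=F$ twice along the geodesic in the first direction. By Lemma \ref{lem:F}(iii),
\begin{equation}\label{eq:twice}
\psi_{11}+\La^2+m_km_{k11}\le F_0m_{11}-F^{ij}m_{ij11}+CQ .
\end{equation}
Here $F_0m_{11}\le0$. The Ricci identities give
\[
|m_{k11}-m_{11k}|\le C|\nabla m|,\qquad |m_{ij11}-m_{11ij}|\le C\big(|\nabla m|+|\nabla^2m|\big),
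\]
and $|\nabla m|+|\nabla^2m|\le C\La$ by \eqref{eq:log} and Lemma \ref{lem:F}(i). We insert these bounds and \eqref{eq:max} into \eqref{eq:twice}, and use $0\prec F_A\preceq C\sqrt Q\,I$ and \eqref{eq:log}. This yields
\[
\La^2\le C\big(|\nabla m|+\sqrt Q\big)\La\eta^{-2}+CQ\le C\La\eta^{-2}\sqrt{\log(3+\La)}\le C\La^{3/2}\eta^{-2}.
\]
Hence $\eta^4\La\le C$.

(ii) Take $\eta$ equal to $1$ on $K$ and supported in the interior of $D$. Then (i) gives $\La\le C$ on $K$, and the claim follows from \eqref{eq:log} and Lemma \ref{lem:F}(i).
\end{proof}

Once $m$ is bounded in $C^2$, the equation for $-m$ is smooth, uniformly elliptic and concave in the second derivatives. For such equations, the Evans-Krylov theorem bounds $m$ in $C^{2,\alpha}$ for some $\alpha>0$. This holds in the interior \cite[Theorem 17.14]{GT}, and up to a smooth boundary with smooth Dirichlet data (\cite{CKNS}, \cite[Theorem 17.26]{GT}). Schauder theory then bounds all higher derivatives, and it also shows that $C^{2,\alpha}$ solutions with smooth data are smooth. Combining these facts with Theorem \ref{thm:local}(ii) and the Arzel\`a-Ascoli theorem, we obtain the following.

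\begin{corollary}\label{cor:compact}
Let $D_k$ be increasing domains whose interiors cover $T$, and let $t_0\in D_1$. Let $m_k$ be smooth solutions of $\cF[m_k]=\psi_k$ on $D_k$, where $\psi_k\to\psi$ in $C^\infty_{\rm loc}(T)$. If $m_k(t_0)$ is bounded, then a subsequence converges in $C^\infty_{\rm loc}(T)$ to a solution of $\cF[m]=\psi$. For finite $u$, it suffices that $m_k(t_0)$ is bounded above.
\end{corollary}

\section{Gaussian Fields on Compact Parameter Sets}

\subsection{The case without boundary}

\begin{theorem}\label{thm:closed}
Let $T$ be compact, let $f$ be smooth and positive, and let $c>0$.

{\rm (i)} The equation $\la[m]=cf$ has a smooth solution if and only if $c=c^*(f)$. The solution is unique up to an additive constant, and
\begin{equation}\label{eq:minmax}
c^*(f)=\max_m\min_T\frac{\la[m]}f=\min_m\max_T\frac{\la[m]}f\in(0,\infty).
\end{equation}

{\rm (ii)} For finite $u$, the equation $\la_u[m]=cf$ has a smooth solution if and only if $c<c^*(f)$. The solution is unique.
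\end{theorem}

\begin{proof}
(i) Let $u=-\infty$, fix $t_0\in T$, and put $\psi_s=(1-s)\cF[0]+s\log f$. Let $S$ be the set of $s\in[0,1]$ for which
\[
\cF[m]=\psi_s+\beta,\qquad m(t_0)=0
\]
has a solution $(m,\beta)\in C^\infty(T)\times\R$. Clearly $0\in S$.

At a solution, the linearization is the map $(h,b)\mapsto\cL_mh-b$ from $\{h\in C^{2,\alpha}:h(t_0)=0\}\times\R$ to $C^{0,\alpha}$. It is Fredholm of index zero, because $\cL_m$ is. If $\cL_mh=b$, then $b\ge0$ by looking at a maximum of $h$, and $b\le0$ by looking at a minimum. So $b=0$, and $h=0$ by the strong maximum principle. The linearization is therefore invertible, and $S$ is open by the implicit function theorem.

Applying Lemma \ref{lem:comp}(i) at a maximum and at a minimum of $m$ gives $|\beta|\le\max_T|\cF[0]-\psi_s|$. Hence $S$ is closed, by Corollary \ref{cor:compact} with $D_k=T$. Thus $1\in S$, and there is a trend $m_f$ with $\la[m_f]=e^\beta f$.

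For any trend $m$, Lemma \ref{lem:comp}(i) at a maximum and at a minimum of $m_f-m$ gives
\[
\min_T\la[m]/f\le e^\beta\le\max_T\la[m]/f .
\]
This proves $e^\beta=c^*(f)$ and \eqref{eq:minmax}, and it excludes every other value of $c$. Uniqueness follows from Lemma \ref{lem:comp}(ii).

(ii) By nondegeneracy, $\la_u[m]<\la[m]$ everywhere. So $\la_u[m]=cf$ implies $c<c^*(f)$. Conversely, let $c<c^*(f)$. As $R\to\infty$, the function $\la_u[m_f+R]$ increases to $c^*(f)f$, uniformly by Dini's theorem. Choose $v=m_f+R$ with $\la_u[v]\ge cf$, and consider
\[
\cF[m]=(1-s)\cF[v]+s\log(cf),\qquad 0\le s\le1 .
\]
For $s=0$ it is solved by $v$. Since $F_0>0$, the operator $\cL_m$ is injective and hence invertible, so the set of $s$ with a solution is open. Every solution satisfies $m\le v$ by Lemma \ref{lem:comp}(ii), so this set is closed by Corollary \ref{cor:compact}. It therefore contains $1$. Uniqueness again follows from Lemma \ref{lem:comp}(ii).
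\end{proof}

\begin{remark}
Theorem \ref{thm:closed} has two statistical consequences on a compact manifold. First, the peaks of a nonstationary noise are in general unevenly spread. By (i), there is an offset $m$, unique up to a constant, for which $\E[M_{-\infty}(Z+m,\cdot)]$ is proportional to any chosen smooth positive volume measure. Second, taking $m=0$ in \eqref{eq:minmax} and using (ii), every smooth positive $f<\la[0]$ is the intensity of the peaks above a finite level $u$ for some trend. Such an intensity is thus compatible with every noise covariance in our class whose own local maxima are everywhere more frequent, and it cannot distinguish between these covariances.
\end{remark}

\subsection{The case with boundary}

The hypothesis of the next theorem is also necessary, since a solution can serve as $v$.

\begin{theorem}\label{thm:dirichlet}
Let $D$ be a domain with $\partial D\ne\emptyset$, let $u\in[-\infty,\infty)$, and let $f,v\in C^\infty(D)$ satisfy $0<f\le\la_u[v]$. Then there is a unique $m\in C^\infty(D)$ with $\la_u[m]=f$ on $D$ and $m=v$ on $\partial D$. It satisfies $m\le v$.
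\end{theorem}

\begin{proof}
Uniqueness and the inequality $m\le v$ follow from Lemma \ref{lem:comp}(ii). Each $\cL_m$ is invertible under the Dirichlet condition, by the maximum principle and the Fredholm alternative. Adding to $v$ a small multiple of the solution of $\cL_vh=1$, $h|_{\partial D}=0$, we may assume that $\cF[v]>\log f$ on $D$.

Consider $\cF[m]=\psi:=(1-s)\cF[v]+s\log f$ with $m=v$ on $\partial D$. The set of $s\in[0,1]$ with a solution is open and contains an interval $[0,s_0]$ with $s_0>0$. For $s\ge s_0$ we have $\cF[v]\ge\psi+\ep$ with a fixed $\ep>0$. By the regularity theory quoted before Corollary \ref{cor:compact}, it remains to bound $\|m\|_{C^2(D)}$ uniformly for $s\ge s_0$. Put $\ell=\log(3+\max_D\La^+)$, so that $Q+|\nabla m|^2\le C\ell$ on $D$ by \eqref{eq:log}.

\emph{Step 1: the function and its boundary gradient.} By Lemma \ref{lem:F}(i) and \eqref{eq:log},
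\[
-\Delta m=\tr A\ge\La^+-C\sqrt{\log(3+\La^+)}\ge-C_0 .
\]
Let $\zeta$ solve $\Delta\zeta=C_0$ with $\zeta=v$ on $\partial D$. Then $\zeta\le m\le v$ on $D$, with equality on $\partial D$. Hence $|m|\le C$ on $D$ and $|\nabla m|\le C$ on $\partial D$. Differentiating $m=v$ twice along $\partial D$ now shows that the tangential block of $A$ is bounded on $\partial D$.

\emph{Step 2: the mixed derivatives.} Let $\xi$ be a smooth vector field on $D$ that is tangent to $\partial D$. The function $\xi m=\xi^km_k$ satisfies
\begin{align*}
\cL_m(\xi m)={}&\xi^k\big(F_0m_k-F^{ij}m_{ijk}-m_im_{ik}\big)-2F^{ij}\xi^k_im_{kj}\\
&-F^{ij}\xi^k(m_{kij}-m_{ijk})-F^{ij}\xi^k_{ij}m_k-m_i\xi^k_im_k .
\end{align*}
The first term equals $\xi\psi+O(Q)$, by Lemma \ref{lem:F}(iii) applied to the equation. The second equals $\langle F_A,BA+AB^T\rangle$ with $B_{ik}=\xi_i^k$, so it is $O(Q)$ by Lemma \ref{lem:F}(ii). The last three terms are $O(\sqrt Q\,|\nabla m|+|\nabla m|^2)$. Also $|\cL_m(\xi v)|\le C(\sqrt Q+|\nabla m|)$. Thus $h=\xi(m-v)$ satisfies
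\[
|\cL_mh|<C_1\ell\ \text{ on }D,\qquad h=0\ \text{ on }\partial D .
\]
On the other hand, \eqref{eq:concave} gives $\cL_m(v-m)\ge\cF[v]-\cF[m]\ge\ep$. By the maximum principle,
\[
|h|\le C_1\ep^{-1}\ell\,(v-m)\quad\text{on }D .
\]
Both sides vanish on $\partial D$. If $n$ is the unit normal, Step 1 therefore gives $|\partial_nh|\le C\ell$, and so $|\nabla^2m(\xi,n)|\le C\ell$ on $\partial D$. Finitely many fields $\xi$ span all tangent spaces of $\partial D$. Hence the vector $b$ of tangential-normal entries of $A$ satisfies $|b|\le C\ell$.

\emph{Step 3: the normal derivative.} At a boundary point, write $x=(x',x_n)$ in tangential and normal components. From $2x_n\langle b,x'\rangle\ge-|x'|^2-|b|^2x_n^2$ and Step 1, we obtain
\[
A\succeq\big(A(n,n)-|b|^2\big)\,nn^T-CI .
\]
On $\partial D$, the function $J=(2\pi)^{N/2}\exp(\psi+|\nabla m|^2/2)$ is bounded by Step 1. Lemma \ref{lem:F}(iv) gives $A(n,n)\le|b|^2+C$. Consequently $\La\le C\ell^2$ on $\partial D$.

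\emph{Step 4: conclusion.} If $\La$ attains its maximum in the interior, this maximum is bounded above by Theorem \ref{thm:local}(i) with $\eta=1$. Otherwise Step 3 gives $\max_D\La\le C\log^2(3+\max_D\La^+)$. In either case $\La\le C$ on $D$. Now \eqref{eq:log}, Lemma \ref{lem:F}(i) and Step 1 bound $\|m\|_{C^2(D)}$.
\end{proof}

\section{Gaussian Fields on Open Parameter Sets}

In this section $T$ is noncompact, and the trend is free at infinity. We fix increasing domains $D_k$ whose interiors cover $T$, and a point $t_0\in D_1$. Each $D_k$ has nonempty boundary.

\subsection{The attainable intensities}

For a compactly supported probability measure $\pi$ on $T$, let
\[
\mathcal E(\pi)=\sup_m\int\log\la[m]\,d\pi\in(-\infty,\infty].
\]
This functional depends only on the noise. Criterion (d) below is an analogue of the Donsker-Varadhan formula for a principal eigenvalue \cite{DV75}.

\begin{theorem}\label{thm:open}
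Let $T$ be noncompact, let $f$ be smooth and positive, and let $u\in[-\infty,\infty)$. The following are equivalent:

{\rm (a)} $f=\la_u[m]$ for some trend $m$;

{\rm (b)} $f\le\la_u[v]$ for some trend $v$.

\noindent If $u=-\infty$, they are also equivalent to each of the following:

{\rm (c)} $c^*(f)\ge1$;

{\rm (d)} $\int\log f\,d\pi\le\mathcal E(\pi)$ for every compactly supported probability measure $\pi$.

\noindent Moreover $c^*(f)<\infty$, and $\la[m]=cf$ has a smooth solution if and only if $0<c\le c^*(f)$.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Assume (b). Theorem \ref{thm:dirichlet} gives solutions $m_k\le v$ of $\la_u[m_k]=f$ on $D_k$. If $u=-\infty$, subtract a constant so that $m_k(t_0)=0$. In both cases Corollary \ref{cor:compact} gives (a).

Let $u=-\infty$. The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) follow from the definitions. Assume (d). The function $\int(\cF[m]-\log f)\,d\pi$ is concave in $m$. It is continuous and affine in $\pi$ on the weakly compact convex set of probability measures on $D_k$. By the minimax theorem \cite{Fan},
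\[
\sup_m\min_{D_k}\,(\cF[m]-\log f)=\min_{\pi}\Big(\mathcal E(\pi)-\int\log f\,d\pi\Big)\ge0 .
\]
So some trend has intensity at least $e^{-1/k}f$ on $D_k$. By Theorem \ref{thm:dirichlet}, there is $m_k$ with $\la[m_k]=e^{-1/k}f$ on $D_k$, and we may take $m_k(t_0)=0$. Corollary \ref{cor:compact} gives (a). The claim about $cf$ follows, since $c^*(cf)=c^*(f)/c$.

Finally, take a coordinate ball $\{|x|<r\}$ whose closure lies in the chart. On it put $\rho=r^2-|x|^2$ and $v=\log\rho$. Near its boundary, $|\nabla v|\ge1/(C\rho)$ and $|\nabla^2v|\le C\rho^{-2}$. Hence
\[
\la[v]\le C(1+|\nabla^2v|)^Ne^{-|\nabla v|^2/2}\le C
\]
on the ball. For any trend $m$, the function $v-m$ has a maximum inside the ball, and there $\la[m]\le\la[v]\le Cf$ by Lemma \ref{lem:comp}(i). Thus $c^*(f)<\infty$.
\end{proof}

\subsection{The critical case: $c=c^*(f)$}

For the rest of the paper $u=-\infty$. We first show that a strict inequality at one point can be spread over any compact set.

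\begin{lemma}\label{lem:spread}
Let $\psi$ be smooth, and let $\mathcal U$ be the set of trends $m$ with $\cF[m]\ge\psi$ on $T$. Suppose that some member of $\mathcal U$ satisfies this inequality strictly at some point. Then for every compact $K\subset T$, some member of $\mathcal U$ satisfies it strictly on all of $K$.
\end{lemma}

\begin{proof}
Let $S$ be the set of points at which some member of $\mathcal U$ is strict. It is open and nonempty. Let $\{|x|<r\}$ be a coordinate ball with center in $S$ and closure in the chart. Choose $m\in\mathcal U$ that is strict on $\{|x|\le r_0\}$ for some $r_0\in(0,r)$. Put $\rho=r^2-|x|^2$, and let $h=-e^{-\kappa/\rho}$ in the ball and $h=0$ outside. Then $h$ is smooth, and in the ball
\[
\nabla h=-\kappa\rho^{-2}|h|\,\nabla\rho,\qquad
-\nabla^2h=|h|\big[(\kappa^2\rho^{-4}-2\kappa\rho^{-3})\nabla\rho\otimes\nabla\rho+\kappa\rho^{-2}\nabla^2\rho\big].
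\]
On the annulus $r_0\le|x|<r$, the gradient $\nabla\rho$ is bounded away from zero. For a large fixed $\kappa$ we therefore have, on the annulus,
\[
\cL_mh\ge q,\qquad|\nabla h|+|\nabla^2h|\le Cq,\qquad\text{where }q=\rho^{-4}|h|\text{ is positive and bounded}.
\]
Taylor's formula gives $\cF[m+\ep h]\ge\cF[m]+\ep q-C\ep^2q^2>\psi$ on the annulus for small $\ep>0$. The inequality also stays strict on $\{|x|\le r_0\}$ for small $\ep$. Hence $m+\ep h\in\mathcal U$, and the whole ball lies in $S$. It follows that $S$ is closed, so $S=T$.

By compactness, there are finitely many members of $\mathcal U$ such that at each point of $K$ one of them is strict. Their average has the required property, because $\cF$ is concave.
\end{proof}

\begin{theorem}\label{thm:critical}
Let $T$ be noncompact and let $f$ be smooth and positive. Suppose that for some trend $v$,
\begin{equation}\label{eq:gap}
\la[v](t)/f(t)\to\infty\quad\text{as $t$ leaves every compact subset of $T$.}
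\end{equation}
Then $0<c^*(f)<\infty$, and there is a trend $m_f$ with $\la[m_f]=c^*(f)f$. Every trend $m$ with $\la[m]\ge c^*(f)f$ on $T$ differs from $m_f$ by a constant. Moreover, $m_f-v$ is bounded above.
\end{theorem}

\begin{proof}
By \eqref{eq:gap} we have $c^*(f)\ge\inf_T\la[v]/f>0$. Theorem \ref{thm:open} gives finiteness and the existence of $m_f$. Put $\psi=\log(c^*(f)f)$, and choose a compact set $K$ outside which $\cF[v]\ge\psi+1$.

We claim that $\cF[m]\ge\psi$ on $T$ implies $\cF[m]=\psi$ on $T$. If not, Lemma \ref{lem:spread} gives $\bar m\in\mathcal U$ and $\delta>0$ with $\cF[\bar m]\ge\psi+\delta$ on $K$. By concavity, $\cF[(1-\ep)\bar m+\ep v]-\psi$ is at least $\ep$ outside $K$, and at least $(1-\ep)\delta-C\ep$ on $K$. For small $\ep>0$ this contradicts \eqref{eq:cstar}, which proves the claim.

Now let $\cF[m]\ge\psi$. Apply \eqref{eq:concave} at $(m+m_f)/2$ with $h=\pm(m-m_f)/2$ and add the two inequalities. This gives
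\[
\cF\big[(m+m_f)/2\big]\ge\psi+\tfrac18|\nabla m-\nabla m_f|^2 .
\]
By the claim, $\nabla m=\nabla m_f$.

For the last statement, add a constant to $v$ so that $v\ge m_f+1$ on $K$. Let $\sigma$ be a smooth convex function with $\sigma(x)=x^+$ for $|x|\ge1$. Put $\tilde m=m_f-\sigma(m_f-v)$ and $\theta=\sigma'(m_f-v)\in[0,1]$. Then
\[
\nabla\tilde m=(1-\theta)\nabla m_f+\theta\nabla v,\qquad-\nabla^2\tilde m\succeq-(1-\theta)\nabla^2m_f-\theta\nabla^2v .
\]
Since $\theta=0$ on $K$, concavity and monotonicity give $\cF[\tilde m]\ge(1-\theta)\psi+\theta\cF[v]\ge\psi+\theta$ on $T$. By the claim $\theta\equiv0$, and so $m_f-v<1$.
\end{proof}

Bounded open parameter sets are the setting of \cite{C23}. When the boundary is smooth, condition \eqref{eq:gap} holds for every bounded $f$.

\begin{corollary}
Let $T\subset\R^N$ be a bounded connected open set with smooth boundary, and let $Z$ satisfy our assumptions on a neighborhood of its closure. Let $f$ be smooth, positive and bounded on $T$. Then $0<c^*(f)<\infty$, and $\la[m]=cf$ has a solution $m\in C^\infty(T)$ if and only if $0<c\le c^*(f)$. For $c=c^*(f)$, the solution is unique up to a constant.
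\end{corollary}

\begin{proof}
Let $d$ be the $g$-distance to $\partial T$, and take a trend $v$ equal to $-d^{3/2}$ near $\partial T$. As $d\to0$, we have $\nabla v\to0$ and $-\nabla^2v=\frac34d^{-1/2}\nabla d\otimes\nabla d+O(d^{1/2})$. So $\la[v]\to\infty$ by Lemma \ref{lem:F}(iv), and Theorems \ref{thm:open} and \ref{thm:critical} apply.
\end{proof}

\subsection{The stationary case}

Let $Z$ be stationary on $T=\R^N$. After a linear change of variables, ${\rm Cov}(\nabla Z(t))=I$, so that $g$ is the Euclidean metric. With $H=-\nabla^2Z(0)$, formula \eqref{eq:KR} becomes
\[
\la[m]=\phi(\nabla m)\,J(-\nabla^2m),\qquad J(A)=\E[\detp(A+H)].
\]
If $H$ were zero, $\la[m]=f$ would be the Monge-Amp\`ere equation for the optimal transport of $f$ to the standard normal law. This observation leads to a sufficient condition that does not involve the noise.

\begin{theorem}\label{thm:stationary}
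Let $Z$ be stationary on $\R^N$ with ${\rm Cov}(\nabla Z(t))=I$, and let $f$ be smooth and positive.

{\rm (i)} If $\int f\le1$, then $f=\la[m]$ for some trend $m$.

{\rm (ii)} If $f(t)\to0$ as $|t|\to\infty$, then $0<c^*(f)<\infty$. The trend $m_f$ with $\la[m_f]=c^*(f)f$ is unique up to a constant, and $m_f(t)/|t|\to-\infty$ as $|t|\to\infty$.

{\rm (iii)} If $f$ is the density of $N(0,B^{-2})$ with $B\succ0$, then $c^*(f)=J(B)/\det B$, and $m_f(t)=-\frac12\langle Bt,t\rangle$ up to a constant. Consequently, for every such noise, the bound $1$ in {\rm (i)} cannot be replaced by a larger number.
\end{theorem}

\begin{proof}
(i) We first show that
\begin{equation}\label{eq:jensen}
J(A)\ge\detp A .
\end{equation}
The covariance tensor of $H$ is $\int k^{\otimes4}\,\nu(dk)$, where $\nu$ is the spectral measure. It is a positive multiple of a point in the convex hull of the compact set $\{k^{\otimes4}:|k|=1\}$, and so it is a finite sum $\sum_jk_j^{\otimes4}$ with $k_j\ne0$. Therefore $H$ has the law of $\sum_j\mathcal N_jk_jk_j^T$, where the $\mathcal N_j$ are independent standard normal variables.

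For $k\ne0$, the function $s\mapsto\detp(A+skk^T)$ is convex; this is the rank-one convexity of a function studied by \v Sver\'ak \cite{Sv92}. Indeed, the set where $A+skk^T\succ0$ is either empty or a half-line, and in the second case the determinant is affine in $s$ and vanishes at the endpoint. Applying Jensen's inequality to one $\mathcal N_j$ at a time gives \eqref{eq:jensen}.

The monotone transport map \cite{Br91,Mc95} between two smooth positive probability densities on $\R^N$ is smooth \cite{Ca92,CF19}. Hence there is a smooth concave function $v$ on $\R^N$ with
\[
\phi(\nabla v)\det(-\nabla^2v)=f\Big/\int f .
\]
By \eqref{eq:jensen} we have $\la[v]\ge f$, and Theorem \ref{thm:open} applies.

(ii) For each $R>0$, the trend $v=-R\sqrt{1+|t|^2}$ has bounded gradient and Hessian. So $\inf\la[v]>0$, and \eqref{eq:gap} holds. Theorem \ref{thm:critical} gives the first assertions, together with $m_f(t)\le C_R-R|t|$ for every $R$.

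(iii) Let $m_B=-\frac12\langle Bt,t\rangle$. Then $\la[m_B]=\phi(Bt)J(B)=(J(B)/\det B)f$. Suppose that $c^*(f)>J(B)/\det B$. Then $\cF[m_B+h]\ge\cF[m_B]+\delta$ for some smooth $h$ and some $\delta>0$. The linearization at $m_B$ is $\cL=-F^{ij}\partial_i\partial_j+\langle Bt,\nabla\rangle$, with a constant matrix $F_A$. By \eqref{eq:concave}, $\cL h\ge\delta+\frac12|\nabla h|^2$. Choose $\theta>0$ with $\theta F_A\preceq\frac12I$, and put $w=e^{\theta h}$. Then
\[
\cL w=\theta w\,(\cL h-\theta F^{ij}h_ih_j)\ge\theta\delta w .
\]
For $\ep>0$, the function $w+\ep|t|^2$ attains its minimum at some point $t_\ep$. There $\cL(w+\ep|t|^2)\le0$, and so
\[
\theta\delta\,w(t_\ep)+2\ep\langle Bt_\ep,t_\ep\rangle\le2\ep\,\tr F_A .
\]
As $\ep\to0$, the points $t_\ep$ stay bounded while $w(t_\ep)\to0$. This is impossible, since $w$ is continuous and positive. Hence $c^*(f)=J(B)/\det B$, and $m_f=m_B$ up to a constant by (ii).

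Finally, for $B=bI$ we get $c^*(f)=\E[\detp(I+H/b)]\to1$ as $b\to\infty$. Given $c>1$ and $b$ large, the function $cf$ therefore has integral $c$ and is not a peak intensity.
\end{proof}

\begin{remark}
Part (iii) gives an extremal meaning to the explicit formulas for quadratic trends. Among all trends whose peak intensity is proportional to a given normal density, the paraboloid has the largest expected number of peaks, and up to a constant no other trend attains it. For $N=1$, the formula of \cite[Theorem 2.2]{C23} evaluates this maximum as
\[
c^*(f)=\Phi(b)+\frac{\phi(b)}b,\qquad b=\frac B{\sqrt{{\rm Var}(Z''(0))}} .
\]
For $N=2$, the weight $J(B)$ is reduced to a single integral in \cite[Theorem 4.4]{CYC}.
\end{remark}

\end{document}
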